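# A Short Proof of Strong Convergence for Solvable Bilevel Split Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alakoya, Moutari, Mewomo and Adeniran proposed an extragradient algorithm for the multi-space bilevel split variational inequality problem, with Lipschitz pseudomonotone operators at the lower level and Lipschitz strongly monotone operators at the upper level. We give a short, self-contained proof of its strong convergence under weaker conditions on the parameters. The proof consists of one descent inequality and one argument by contradiction. It needs neither a prior bound on the iterates nor a lemma on recursive inequalities. We assume that the problem has a solution, and that the lower-level operators satisfy a weak closedness condition along sequences in their constraint sets. The original proof uses both properties, although its printed hypotheses guarantee neither. Two counterexamples show that the printed statement needs both corrections.

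**Key words and phrases.** Bilevel variational inequality, split inverse problem, pseudomonotone operator, Tseng's method, strong convergence.

**Mathematics Subject Classification.** 47J25, 65K15, 90C33.

## 1. Introduction

### 1.1. Background

A split variational inequality [6] asks for a point which solves one variational inequality and whose linear image solves another. In the *multi-space bilevel split variational inequality problem* (MSBSVIP) of Alakoya, Moutari, Mewomo and Adeniran [1], there are several image spaces, and each space carries a second inequality that selects among the equilibria. The motivating example is a traffic network with several classes of users.

The main theorem of that paper, [1, Theorem 4.8], asserts that an explicit iteration converges in norm to the unique solution of the MSBSVIP. Its proof passes through six preparatory lemmas and five quoted ones. Our purpose is to give a direct proof.

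### 1.2. Literature Review

The iteration combines Tseng's forward-backward-forward step [13], a Landweber step as in Byrne [4], and Yamada's hybrid steepest descent step [15]. Its step sizes may grow by summable amounts, as in Liu and Yang [9]. A related viscosity method is studied in [11].

The analysis in [1] follows a standard plan. One bounds the iterates, derives a second recursive estimate, identifies the weak cluster points, and applies the lemma of Saejung and Yotkaew [12], a descendant of Maingé's lemma [10]. The cluster points are identified by the argument of Vuong [14] and of Boţ, Csetnek and Vuong [3]. That argument uses normalised perturbations, an auxiliary null sequence, a further subsequence and Minty's lemma.

There are also general convergence theorems for sequences of strongly quasi-nonexpansive maps [5], and these give short derivations of some related results [2]. They do not apply directly here. The algorithm takes a steepest descent step inside each image space, so its inner map need not fix the lower-level solutions. We know of no proof for this algorithm other than the one in [1].

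### 1.3. Contribution of this Paper

1. We prove strong convergence whenever the MSBSVIP is solvable, under the operator hypotheses of Section 4, including the weak closedness condition (W). Every parameter choice treated in [1] is covered (Theorem 4.4).
2. We estimate each steepest descent step at its *output* (Lemma 2.2). The resulting inequality is coercive, so any iterates at which descent fails are automatically bounded. This removes the boundedness proof, the second estimate and the sequence lemma.
3. We identify weak limits using a perturbation with one fixed coefficient (Lemma 2.3), with no normalisation or further subsequence.
4. We show that [1, Theorem 4.8] is false as printed, for two independent reasons (Section 6). Our two corrections supply only properties that its proof already uses (Remark 4.2).

Several ingredients are borrowed. The estimates for the Tseng step, the Landweber step and the step sizes are standard [3, 4, 9, 13], and we reprove them. The idea of perturbing a test point along the operator values comes from [3, 14]. Examining only the indices at which descent fails is in the spirit of [10, 12]. The alternative "small or decreasing" in (4.6) is classical in stochastic approximation [7, 8].

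Section 2 contains two elementary lemmas, and Section 3 states the problem. Section 4 gives the algorithm and the proof. Sections 5 and 6 contain consequences and counterexamples, on which the proof does not depend. Section 7 concludes.

## 2. Tool Box

All spaces are real Hilbert spaces. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. For a nonempty closed convex set $C$, the projection $y=P_Cx$ satisfies $\langle x-y,y-c\rangle\ge0$ for all $c\in C$. We write
$$VI(C,A)=\{p\in C:\ \langle Ap,c-p\rangle\ge 0\ \text{ for all } c\in C\}.$$

**Definition 2.1.** An operator $A:H\to H$ is *$\delta$-strongly monotone*, where $\delta>0$, if $\langle Ax-Ay,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y\in H$. It is *pseudomonotone* if, for all $x,y\in H$, the inequality $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$.

**Lemma 2.2.** *Let $F:H\to H$ be $K$-Lipschitz and $\delta$-strongly monotone. If $0<t\le\delta/K^2$ and $w'=w-tFw$, then for every $p\in H$,*
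$$\|w'-p\|^2+t\big(\delta\|w'-p\|^2+2\langle Fp,w'-p\rangle\big)\le\|w-p\|^2 .$$

*Proof.* Put $e=w'-p$ and $d=\|w-w'\|$. Writing $Fw=Fp+(Fw'-Fp)+(Fw-Fw')$, we get
$$\|w-p\|^2=\|e\|^2+2t\langle Fw,e\rangle+d^2\ge\|e\|^2+2t\langle Fp,e\rangle+2t\delta\|e\|^2-2tKd\|e\|+d^2 .$$
Finally, $d^2-2tKd\|e\|\ge-t^2K^2\|e\|^2\ge-t\delta\|e\|^2$. ∎

**Lemma 2.3.** *Let $A:H\to H$ be Lipschitz and pseudomonotone, and let $C$ be closed and convex. Suppose that $y_m\in C$, $y_m\rightharpoonup p$, and*
$$\limsup_m\,\langle Ay_m,y_m-c\rangle\le0\quad\text{for every }c\in C.$$
*Then $p\in C$, and either $p\in VI(C,A)$ or $Ay_m\to0$.*

*Proof.* The set $C$ is weakly closed, so $p\in C$. If $p\notin VI(C,A)$, then $\langle Ap,p-c\rangle>0$ for some $c\in C$. Moving $c$ along the segment towards $p$, we may assume by continuity that $\langle Ac,p-c\rangle>0$.

For $0<\varepsilon\le1$ put $c_m=c+\varepsilon Ay_m$. The sequences $\{y_m\}$ and $\{Ay_m\}$ are bounded and $A$ is Lipschitz, so
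$$\langle Ac_m,y_m-c_m\rangle=\langle Ac,y_m-c\rangle+O(\varepsilon)$$
uniformly in $m$. Since $\langle Ac,y_m-c\rangle\to\langle Ac,p-c\rangle>0$, we can fix $\varepsilon$ so that the left side is positive for all large $m$. Pseudomonotonicity then gives $\langle Ay_m,y_m-c_m\rangle\ge0$, that is,
$$\varepsilon\|Ay_m\|^2\le\langle Ay_m,y_m-c\rangle .$$
Hence $Ay_m\to0$. ∎

## 3. Problem Formulation

Let $[N]=\{0,1,\dots,N\}$. For $i\in[N]$, let $C_i$ be a nonempty closed convex subset of a Hilbert space $H_i$, let $A_i,F_i:H_i\to H_i$, and let $T_i:H\to H_i$ be bounded and linear. Here $H=H_0$ and $T_0=I$.

### 3.1. Lower Level

The lower-level solution set is
$$\Psi=\{p\in H:\ T_ip\in S_i\text{ for all }i\in[N]\},\qquad S_i=VI(C_i,A_i).$$

### 3.2. Upper Level

A *solution of the MSBSVIP* is a point $q\in\Psi$ such that
$$\langle F_0q,p-q\rangle\ge0\quad\text{for all }p\in\Psi, \tag{3.1}$$
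$$\langle F_iT_iq,w-T_iq\rangle\ge0\quad\text{for all }w\in S_i,\ i=1,\dots,N. \tag{3.2}$$

## 4. The Algorithm and Convergence Analysis

In Sections 4 and 5 we assume, for every $i\in[N]$, that $F_i$ is $K_i$-Lipschitz and $\delta^i$-strongly monotone, that $A_i$ is $L_i$-Lipschitz and pseudomonotone, and that for $p\in H$,
$$\{y_m\}\subset C_i,\quad y_m\rightharpoonup T_ip,\quad A_iy_m\to0\quad\Longrightarrow\quad A_iT_ip=0. \tag{W}$$
Condition (W) is automatic if $H_i$ is finite-dimensional or $A_i$ is sequentially weakly continuous. The parameters satisfy the following conditions.

**Assumption A.** For each $i\in[N]$:

- (A1) $\mu^i>0$, $\eta^i>0$ and $\eta^i\|T_i\|^2\le1$.
- (A2) $\lambda_0^i>0$, $0<\kappa_m^i\to k^i\in(0,1)$, $\phi_m^i\ge0$ and $\sum_m\phi_m^i<\infty$.
- (A3) $0<\alpha_m\to0$ and $\sum_m\alpha_m=\infty$.
- (A4) $\inf_m\beta_m^i>0$, and $\sum_{j\in[N]}\beta_m^j=1$ for all $m$.

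**Algorithm 4.1** ([1]). Choose $x_0\in H$. For $m=0,1,\dots$, perform Steps 1–3 for each $i\in[N]$, and then Steps 4 and 5.

**Step 1.** $v_m^i=T_ix_m-\alpha_m\mu^iF_iT_ix_m$.

**Step 2.** $y_m^i=P_{C_i}(v_m^i-\lambda_m^iA_iv_m^i)$.

**Step 3.** $z_m^i=y_m^i-\lambda_m^i(A_iy_m^i-A_iv_m^i)$, and
$$\lambda_{m+1}^i=\min\left\{\frac{\kappa_m^i\|v_m^i-y_m^i\|}{\|A_iv_m^i-A_iy_m^i\|},\ \lambda_m^i+\phi_m^i\right\},$$
where the fraction is read as $+\infty$ if its denominator vanishes.

**Step 4.** $u_m=\sum_{i\in[N]}\beta_m^i\big(x_m+\eta^iT_i^*(z_m^i-T_ix_m)\big)$.

**Step 5.** $x_{m+1}=u_m-\alpha_m\mu^0F_0u_m$.

**Remark 4.2** (Comparison of hypotheses). Our $\kappa_m^i$ is the quantity $k^i+k_m^i$ of [1], where $k_m^i\ge0$ is used tacitly. Assumption A follows from the parameter conditions of [1], and omits their upper bounds on $\mu^i$ and $\alpha_m$ and their conditions on the auxiliary constants $\gamma^i$. There are two other differences.

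(i) In [1], the existence of a solution is inferred from $\Psi\neq\emptyset$. This inference is false (Example 6.1), so we assume existence.

(ii) Condition [1, (4.1)] requires $\|A_iT_ip\|\le\liminf\|A_iy_m\|$ for sequences in $C_i$ tending to $T_ip$, but it is printed only for sequences in the range of $T_i$. In [1, Lemma 4.7] it is applied to weakly convergent subsequences of $\{y_m^i\}$, which need not lie in that range. In the form used there, it implies (W). In the printed form it does not ensure convergence (Example 6.2).

### 4.1. Convergence Analysis

Fix $q\in\Psi$ and define
$$h_i(w)=\mu^i\big(\delta^i\|w-T_iq\|^2+2\langle F_iT_iq,w-T_iq\rangle\big),$$
$$a_m=\|x_m-q\|^2,\qquad D_m=h_0(x_{m+1})+\sum_{i\in[N]}\beta_m^i\eta^ih_i(v_m^i).$$
Each $h_i$ is bounded below, and $h_i(w)\to\infty$ as $\|w\|\to\infty$.

**Lemma 4.3.** *There is $\sigma>0$ such that, for all large $m$,*
$$\alpha_mD_m+\sigma\sum_{i\in[N]}\|v_m^i-y_m^i\|^2\le a_m-a_{m+1}. \tag{4.1}$$

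*Proof.* Choose $\theta\in(\max_ik^i,1)$. Fix $i$, and omit the indices $i$ and $m$ where no confusion arises.

By induction, $\lambda_m\ge\min\{\lambda_0,\inf_j\kappa_j/L\}>0$. The sequence $\lambda_m-\sum_{j<m}\phi_j$ is nonincreasing and bounded below, so $\lambda_m$ has a positive limit. Thus, for large $m$, Step 3 gives
$$\|z-y\|=\lambda_m\|Av-Ay\|\le\frac{\kappa_m\lambda_m}{\lambda_{m+1}}\|v-y\|\le\theta\|v-y\|. \tag{4.2}$$

Since $v-\lambda Av-y=v-z-\lambda Ay$, the projection inequality for Step 2 reads
$$\lambda\langle Ay,y-c\rangle\le\langle v-z,y-c\rangle\qquad(c\in C). \tag{4.3}$$
For $c=Tq\in VI(C,A)$, the left side is nonnegative by pseudomonotonicity. Therefore
$$\|z-Tq\|^2-\|v-Tq\|^2=\|z-y\|^2-\|v-y\|^2-2\langle v-z,y-Tq\rangle\le-(1-\theta^2)\|v-y\|^2 .$$

For large $m$, Lemma 2.2 applies to Step 1 and gives $\|v-Tq\|^2-\|Tx-Tq\|^2\le-\alpha h(v)$. Using $\eta\|T\|^2\le1$ and then these two estimates, we obtain
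$$\begin{aligned}\|x+\eta T^*(z-Tx)-q\|^2-a_m&\le2\eta\langle Tx-Tq,z-Tx\rangle+\eta\|z-Tx\|^2\\&=\eta\big(\|z-Tq\|^2-\|Tx-Tq\|^2\big)\\&\le-\alpha\eta\,h(v)-\eta(1-\theta^2)\|v-y\|^2 .\end{aligned}$$

Average over $i$ with the weights $\beta_m^i$. By convexity, the average of the left sides is at least $\|u_m-q\|^2-a_m$. By Lemma 2.2 applied to Step 5, this is at least $a_{m+1}+\alpha_mh_0(x_{m+1})-a_m$. We get (4.1) with $\sigma=(1-\theta^2)\inf_{i,m}\beta_m^i\eta^i$. ∎

Put
$$G_m=\mu^0F_0+\sum_{i\in[N]}\beta_m^i\eta^i\mu^i\,T_i^*F_iT_i. \tag{4.4}$$

**Theorem 4.4.** *Suppose that the operator hypotheses of this section, including (W), and Assumption A hold. If the MSBSVIP has a solution $q$, then this solution is unique, and the sequence $\{x_m\}$ of Algorithm 4.1 converges strongly to $q$.*

*More generally, $x_m\to q$ whenever $q\in\Psi$ and*
$$\liminf_m\,\langle G_mq,p-q\rangle\ge0\quad\text{for every }p\in\Psi. \tag{4.5}$$

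*Proof.* By (3.1) and (3.2), every solution satisfies (4.5). Since limits are unique, it suffices to prove the last assertion.

Let $\nu=\mu^0\delta^0$ and fix $\varepsilon>0$. We claim that, for all large $m$,
$$a_{m+1}\le\varepsilon\qquad\text{or}\qquad a_{m+1}\le a_m-\tfrac12\nu\varepsilon\alpha_m. \tag{4.6}$$
This proves the theorem. Indeed, since $a_m\ge0$ and $\sum\alpha_m=\infty$, the first alternative must occur for arbitrarily large $m$. From then on, (4.6) keeps the sequence in $[0,\varepsilon]$.

Suppose that both alternatives fail for all $m$ in an infinite set $J$. All bounds and limits below are taken along $J$. By (4.1), for large $m\in J$,
$$D_m+\frac{\sigma}{\alpha_m}\sum_{i\in[N]}\|v_m^i-y_m^i\|^2<\tfrac12\nu\varepsilon. \tag{4.7}$$
The functions $h_i$ are bounded below. Hence (4.7) shows that $v_m^i-y_m^i\to0$ and that $h_0(x_{m+1})$ is bounded above. Thus $x_{m+1}$ is bounded. So is $x_m$, because $a_m<a_{m+1}+\frac12\nu\varepsilon\alpha_m$.

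Step 1 now gives $v_m^i-T_ix_m\to0$, and (4.2) gives $z_m^i-y_m^i\to0$. Consequently $z_m^i-T_ix_m\to0$, and Steps 4 and 5 give $x_{m+1}-x_m\to0$. Shrinking $J$, we may assume that $x_m\rightharpoonup p$. Then
$$x_{m+1}\rightharpoonup p,\qquad v_m^i\rightharpoonup T_ip,\qquad y_m^i\rightharpoonup T_ip .$$

The right side of (4.3) tends to $0$, and $\inf_m\lambda_m^i>0$, so Lemma 2.3 applies to $\{y_m^i\}$. Either $T_ip\in S_i$, or $A_iy_m^i\to0$. In the second case (W) gives $A_iT_ip=0$, so again $T_ip\in S_i$. Hence $p\in\Psi$.

Dropping the nonnegative quadratic term from each $h_i(v_m^i)$, we find
$$D_m\ge\nu a_{m+1}+2\langle G_mq,p-q\rangle+o(1).$$
Since $a_{m+1}>\varepsilon$, condition (4.5) gives $\liminf D_m\ge\nu\varepsilon$. This contradicts (4.7). ∎

## 5. Applications

### 5.1. The Distributed Problem

Let $U_i:H_{i-1}\to H_i$, $1\le i\le N$, be bounded linear operators, and put $T_i=U_i\cdots U_1$. Up to a shift of indices, the distributed problem of [1, Section 5] asks for $q$ with $T_iq\in VI(S_i,F_i)$ for all $i\in[N]$. The method [1, Algorithm 5.2] is Algorithm 4.1 for these $T_i$.

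**Corollary 5.1.** *Under the hypotheses of Section 4, if the distributed problem has a solution $q$, then it is unique and $x_m\to q$.*

*Proof.* Since $\Psi\subset S_0$, such a point solves the MSBSVIP. ∎

### 5.2. Conflicting Upper-Level Criteria

If the weights converge, the iteration converges even when (3.1) and (3.2) are incompatible.

**Corollary 5.2.** *Under the hypotheses of Section 4, suppose that $\Psi\ne\emptyset$ and $\beta_m^i\to\beta^i$ for each $i$. Then $\{x_m\}$ converges strongly to the unique point of $VI(\Psi,G)$, where*
$$G=\mu^0F_0+\sum_{i\in[N]}\beta^i\eta^i\mu^i\,T_i^*F_iT_i .$$

*Proof.* Pseudomonotonicity and the first paragraph of the proof of Lemma 2.3 give Minty's description
$$S_i=\{p\in C_i:\langle A_ic,c-p\rangle\ge0\text{ for all }c\in C_i\}.$$
Hence $\Psi$ is closed and convex. The operator $G$ is Lipschitz and strongly monotone, so $P_\Psi(I-tG)$ is a contraction for small $t>0$. Its fixed point $q$ is the unique point of $VI(\Psi,G)$. Since $G_mq\to Gq$, condition (4.5) holds. ∎

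## 6. Counterexamples

In both examples $N=1$, $\|T_i\|=1$, $K_i=\delta^i=2$, and the operators $A_i$ are $1$-Lipschitz. The parameters are
$$\mu^i=\tfrac14,\qquad \eta^i=\beta_m^i=\kappa_m^i=\lambda_0^i=\tfrac12,\qquad\phi_m^i=0,\qquad\alpha_m=\tfrac1{m+2}.$$
They satisfy all the parameter conditions of [1], with $\gamma^i=\frac12$.

**Example 6.1** (A solution need not exist). Let $H_i=C_i=\mathbb R$, $T_1=I$, $A_i=0$, $F_0x=2x$ and $F_1x=2(x-1)$. All the hypotheses of [1] hold, as does (W), and $\Psi=\mathbb R$. However, (3.1) forces $q=0$, while (3.2) forces $q=1$.

**Example 6.2** (The printed continuity condition is insufficient). We construct a solvable problem that satisfies the printed hypotheses of [1], but whose iterates do not converge even weakly to the solution.

*The data.* Let $E=L^2(0,1)$, $H=\mathbb R\times\mathbb R\times E$, $H_1=H\times E$ and $T_1x=(x,0)$. Identify real numbers with constant functions in $E$, and put $s(r)=r^2/2$. Take
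$$C_0=H,\qquad A_0=0,\qquad F_0x=2\big(x-(1,0,0)\big),\qquad F_1y=2y,$$
$$C_1=\big\{(\xi,t,w,w'):\ w'=\sqrt{s/(1-s)}\;w\big\}.$$
Then
$$P_{C_1}(\xi,t,w,0)=\big(\xi,t,(1-s)w,\sqrt{s(1-s)}\,w\big).$$
The space $C_1\cap T_1H=\{(\xi,t,0,0)\}$ is two-dimensional. Hence [1, (4.1)] holds for every continuous $A_1$, whether the convergence in that condition is read as strong or weak.

Define a skew operator of norm one by
$$B(\xi,t,w,w')=\Big(\int w,\ 0,\ -\xi,\ 0\Big).$$
We shall take $A_1$ to be $B$ multiplied by an everywhere positive function. Such an operator is pseudomonotone, since $B$ is monotone and positive factors preserve signs (compare [3, Example 2.1]). For any such choice, $\Psi=\{(0,t,0):t\in\mathbb R\}$, and $0$ is the solution of the MSBSVIP.

*The orbit.* We first construct the orbit, and afterwards an operator $A_1$ that produces it. Start at $x_0=(1,\varepsilon,0)$ with $\varepsilon>0$ small. Write
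$$x_m=(\xi_m,t_m,w_m),\qquad \rho_m=\frac1{2(m+2)},\qquad\tau_m=\frac{(1-\rho_m)t_m}{10}.$$
In iteration $m$, use $\tau_mB$ in place of $\lambda_m^1A_1$ in the formulas for $y_m^1$ and $z_m^1$. Omitting the index $m$, and writing $*$ for the unused last coordinate, we have
$$v^1=(1-\rho)(\xi,t,w,0),\qquad y^1=(1-\rho)\Big(\xi-\tau\!\int\! w,\ t,\ (1-s)(w+\tau\xi),\ *\Big),$$
$$z^1=(1-\rho)\big(\xi-b,\ t,\ (1-s)w+\tau f,\ *\big),$$
where
$$b=\tau\int(1-s)(w+\tau\xi),\qquad f=(1-s)\xi-\tau\int w .$$
Put $W_m=w_m/t_m$ and $c=(1-\rho)/(4-2\rho)\in[\frac15,\frac14]$. Steps 4 and 5 give
$$\begin{aligned}\xi_{m+1}&=(1-\rho)\big[(1-\tfrac\rho2)\xi+\tfrac\rho4\big]+\rho-\tfrac14(1-\rho)^2b,\\ t_{m+1}&=(1-\rho)(1-\tfrac\rho2)\,t,\\ W_{m+1}&=(1-cs)W+\tfrac1{10}c(1-\rho)f .\end{aligned}\tag{6.1}$$
Below, the constants in $O(\cdot)$ and in the two-sided bounds $\asymp$ are absolute. Taking logarithms in the second line gives $t_m\asymp\varepsilon(m+1)^{-3/4}$.

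We show by induction that $\frac12\le\xi_m\le1$ and that $\frac18\le f_j\le1$ pointwise for all $j<m$. This is clear for $m=0$. If it holds for $m$, then $W_0=0$ and the third line of (6.1) give
$$\frac1{600}\sum_{j=0}^{m-1}\Big(1-\frac{r^2}{8}\Big)^j\le W_m(r)\le\sum_{j=0}^{m-1}\Big(1-\frac{r^2}{10}\Big)^j .$$
Therefore
$$W_m(r)\asymp\min\{m,r^{-2}\}. \tag{6.2}$$
In particular, $\int W_m=O(\sqrt m)$. Both $\tau_m\int w_m$ and $b_m$ are thus nonnegative and $O(\varepsilon^2\rho_m)$. For $\varepsilon$ below an absolute constant, they are at most $\frac18$ and $\rho_m$, respectively. It follows that $\frac18\le f_m\le1$. The square bracket in (6.1) lies in $[\frac12,1]$, so also $\frac12\le\xi_{m+1}\le1$. This completes the induction.

*The operator.* By (6.2), $w_m\to0$ pointwise on $(0,1)$, while $\|w_m\|\asymp\varepsilon$ for $m\ge1$. The third coordinates of $v_m^1$ and $y_m^1$ also tend to zero pointwise, and they are at least $\frac38w_m\ge0$. Hence neither sequence has a norm-convergent subsequence, and the set
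$$Y=\{v_m^1,\,y_m^1:\ m\ge0\}$$
is closed. For small $\varepsilon$ it lies in the ball of radius $2$ about the origin, and the second coordinate $t(y)$ belongs to $(0,1]$ for all $y\in Y$.

Let $P$ be the projection onto that closed ball, and set
$$g(y)=\min\{1,\ |t(y)|+\operatorname{dist}(y,Y)\},\qquad A_1y=\tfrac15\,g(y)\,P(By).$$
The function $g$ is everywhere positive, $2$-Lipschitz and at most $1$. Hence $A_1$ is $1$-Lipschitz and equals $B$ multiplied by a positive function. The step-size rule then gives $\lambda_m^1=\frac12$ for all $m$. At the points $v_m^1$ and $y_m^1$ we have $\frac12A_1=\tau_mB$.

Thus the sequence constructed above is exactly the one generated by Algorithm 4.1. Since $\xi_m\ge\frac12$ for all $m$, it does not converge weakly to the solution $0$.

## 7. Conclusion

For a solvable MSBSVIP satisfying the hypotheses of Section 4, strong convergence follows from the single inequality (4.1). Along any subsequence where descent fails, that inequality bounds the iterates and forces the residuals to vanish, and the upper-level conditions then give a contradiction. With convergent weights, the same argument identifies the limit when only the lower level is solvable. The examples show that the existence claim in [1] must become a hypothesis, and that its continuity condition cannot be restricted to the ranges of the operators $T_i$.
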